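# Small Winning Coalitions under Multi-Tier Majority on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of a $d$-regular graph of odd order $n$, with $d\ge3$ and a loop at every vertex, vote on a proposal in $k\ge2$ tiers. In each of the first $k-1$ tiers, every vertex adopts the majority position of its neighborhood. In the last tier the positions are counted. Let $h_k(n,d)$ be the least initial support with which a proposal passes on some such graph. Chebotarev and Peleg determined $h_2(n,d)$, whose minimum over $d$ is about $n/4$.

We show that for fixed $k$ and large $n$ the minimum is $n/(2k)+O(k)$, whereas about $n/2^k$ suffices in a hierarchy of large disjoint voting bodies. More precisely, $h_k(n,d)=(1+O(k/d))\max\{d/2,\,n/(2k)\}$ for $d\ge8k$, and $h_k(n,d)=\Theta(d+n/k+n/d)$ in general. We find $h_3(n,d)$ up to an additive error of 5. For fixed $d$ and $k$, we give an explicit lower bound on $\lim_n h_k(n,d)/n$ that is exact when $k\le3$ or $d=3$ and is always within a factor $9/8$ of the limit. The limit tends to $1/(d+1)$ as $k\to\infty$.

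## 1. Introduction

**Background and motivation:** A majority of majorities can approve a proposal that little more than a quarter of the voters want. Chebotarev and Peleg [4] asked whether this "curse of one-quarter" survives when the voting bodies are the overlapping neighborhoods of a regular graph. They showed that it does, and found the exact threshold for every odd order and degree.

A footnote in [4], following Kalai [10], recalls voting hierarchies with up to seven levels. With disjoint bodies the curse compounds. A hierarchy with $k$ levels of bodies of odd size $d$ can be won by a share $\left(\frac{d+1}{2d}\right)^k$ of the voters, which is about $1/128$ for seven levels and large $d$. The counting argument of [4], applied once per tier, likewise allows the support to almost double at every step.

This suggests asking what happens when all the local votes are held on *the same* regular network. We show that with seven tiers a proposal then needs more than $1/14$ of the voters, and that this constant is best possible. With $k$ tiers, the quarter becomes $1/(2k)$.

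**Contributions:** Throughout, $n\ge d\ge3$ are odd and, as in [4], every vertex has a loop. The main results are Theorems 11 and 12.

Theorem 11 gives the order of magnitude of the least winning support for all $n,d,k$, and its asymptotic value whenever $k/d\to0$. For fixed $k$ and large $n$, it shows that the boundary between low and high degrees moves from $d\approx n/2$ to $d\approx n/k$. For three tiers, it shows that the least support is within 5 of
$$\max\left\{\frac{d+1}2,\ \frac{(n+1)\,d\,(d+1)}{2(3d^2-3d+2)}\right\}.$$

Theorem 12 concerns the limiting share for fixed $d$ and $k$. It determines this share exactly when $k\le3$ or $d=3$, and within a factor $9/8$ otherwise. It also gives the first two terms of its expansion as either parameter grows. For fixed $d$, fixed $k\ge3$ and large $n$, a new feature appears: every smallest winning coalition has members who vote *against* the proposal in the first tier.

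Section 2 states the problem and proves the lower bounds. Section 3 contains the constructions and the main theorems, and Section 4 draws two consequences. Section 5 restates the results for dynamic monopolies. Earlier work and the remaining gap are discussed in Section 6.

## 2. Preliminaries

### 2.1 The problem

Graphs are undirected and have no multiple edges. Unless stated otherwise, every vertex $v$ has a loop, so $v$ belongs to its neighborhood $N_v$. The degree of $v$ is $|N_v|$. The neighbors of $v$ other than $v$ are its *proper* neighbors. A *simple* graph has no loops. Let $\mathcal G_{n|d}$ be the class of $d$-regular graphs of order $n$ with all loops. We write
$$n=2q-1,\qquad d=2b-1,\qquad T=k-1,\qquad\text{where } q\ge b\ge2,\quad k\ge2 .$$

For $X\subseteq V$, let $\Phi(X)=\{v:|N_v\cap X|\ge b\}$. A *configuration* is a graph together with a set $H_0$ of *happy* vertices, and $h=|H_0|$. The proponents in the successive tiers are given by $H_{t+1}=\Phi(H_t)$. A configuration on a graph of $\mathcal G_{n|d}$ is *$k$-approving* if $|H_T|\ge q$.

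**Problem 1.** Find the least number $h_k(n,d)$ of happy vertices in a $k$-approving configuration on a graph of $\mathcal G_{n|d}$.

The map $\Phi$ preserves inclusion and commutes with complementation. Hence the configurations with $h$ happy vertices all reject if $h<h_k(n,d)$ and all approve if $h>n-h_k(n,d)$. Both outcomes occur for the other values of $h$.

A configuration is *monotone* if $H_0\subseteq H_1$. Then $H_t\subseteq H_{t+1}$ for all $t$, so a monotone $k$-approving configuration is $k'$-approving for every $k'\ge k$. We use two constructions of [4, Propositions 6 and 10], in both of which all happy vertices are proponents.

* **(F1)** If $d=q$ and $b\ge4$, there is a monotone 2-approving configuration with $h=b$.
* **(F2)** If $d<q$, there is a monotone 2-approving configuration with $h=\lceil qb/d\rceil$.

Finally, with the convention $0^0=1$, put
$$r=1-\frac2b=\frac{d-3}{d+1},\qquad S=\sum_{i=0}^{T-1}r^i,\qquad \rho=1+\frac{(1+r)\,S\,T}{S+T}.\tag{1}$$
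Since $2/b=1-r$, we have
$$\frac2b\sum_{i=0}^{T-1}(T-i)\,r^i=T-rS.\tag{2}$$

### 2.2 Support inequalities

The two propositions of this subsection hold for graphs of any order. Their proofs use the sets
$$K_{-1}=\varnothing,\qquad K_0=H_0,\qquad K_{t+1}=K_{t-1}\cup\Phi(K_t),$$
whose sizes are denoted by $a_t=|K_t|$. Clearly $K_{t-1}\subseteq K_{t+1}$, and $H_t\subseteq K_t$ by induction. The first proof is based on the potential of Goles and Olivos [7].

**Proposition 2.** *In a $d$-regular graph in which loops are allowed but not required,*
$$|H_T|\le h\sum_{i=0}^{T}\left(1-\frac1b\right)^i .$$

*Proof.* The function $\bar e(X,Y)=\sum_{v\in X}|N_v\cap Y|$ is symmetric. Every vertex of $K_{t+1}\setminus K_{t-1}$ has at least $b$ neighbors in $K_t$, so
$$\bar e(K_{t+1},K_t)\ge\bar e(K_t,K_{t-1})+b(a_{t+1}-a_{t-1}).$$
Summing these inequalities gives $\bar e(K_{t+1},K_t)\ge b(a_{t+1}+a_t-h)$. The left side is at most $(2b-1)a_t$. Thus $a_{t+1}\le h+(1-1/b)a_t$, and the claim follows. ∎

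The sum in Proposition 2 is smaller than both $k$ and $b$. Moreover, $H_1=\varnothing$ if $h<b$. Therefore
$$h_k(n,d)\ge b,\qquad h_k(n,d)>\frac qk,\qquad h_k(n,d)>\frac qb.\tag{3}$$

Proposition 2 is sharp for graphs without loops (Section 5). A loop, however, cannot help its vertex to become a proponent for the first time. This leads to a stronger bound.

**Proposition 3.** *In a $d$-regular graph with all loops, $|H_T|\le\rho h$. If the configuration is monotone, then*
$$|H_T|\le\Big(1+\frac{(1+r)S}2\Big)h\le\frac{b+1}2\,h .$$

*Proof.* Assume $h>0$. Let $e(X,Y)$ count the ordered pairs of distinct adjacent vertices in $X\times Y$, so that $e(X,V)=(2b-2)|X|$. Put
$$U_t=K_t\cup K_{t-1},\qquad M_t=K_t\cap K_{t-1},\qquad u_t=|U_t|,\qquad m_t=|M_t|.$$
Both sequences of sets increase, $u_0=h$, $m_0=0$, and $u_t+m_t=a_t+a_{t-1}$.

The set $K_{t+1}\setminus K_{t-1}$ splits into two parts. The part outside $K_t$ is $U_{t+1}\setminus U_t$, and each of its vertices has at least $b$ proper neighbors in $K_t$. The part inside $K_t$ is $M_{t+1}\setminus M_t$, and each of its vertices has at least $b-1$ proper neighbors in $K_t$. By induction on $t$,
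$$e(K_t,K_{t-1})\ge b(u_t-h)+(b-1)m_t.\tag{4}$$
Applying (4) at time $t+1$ and using $e(K_{t+1},K_t)\le(2b-2)a_t$, we obtain
$$a_{t+1}-h\le r(a_t-h)+rh+\frac{m_{t+1}}b.\tag{5}$$

Now define the *surplus*
$$x_t=e(U_t,U_t)-2b(u_t-h).$$
Each vertex of $U_{t+1}\setminus U_t$ has at least $b$ neighbors in $U_t$. Hence $x_t$ is nondecreasing in $t$, and
$$b(u_{t+1}-u_t)\le e(U_t,V\setminus U_t)=2bh-2u_t-x_t .$$
The last inequality can be written as
$$u_{t+1}-h\le r(u_t-h)+(1+r)h-\frac{x_t}b.\tag{6}$$

So a large surplus slows the growth of $U_t$. We show next that a small surplus slows the growth of $M_t$. Let $O=K_t\setminus M_t$ and $O'=K_{t-1}\setminus M_t$. Expansion over the partition $U_t=M_t\cup O\cup O'$ gives
$$e(U_t,U_t)=2e(K_t,K_{t-1})-e(M_t,M_t)+e(O,O)+e(O',O').$$
Together with (4), this yields
$$x_t\ge(2b-2)m_t-e(M_t,M_t)+e(O,O)\ge e(O,M_t)+e(O,O)=e(O,K_t).$$
Since $M_{t+1}\setminus M_t\subseteq O$, we conclude that
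$$(b-1)(m_{t+1}-m_t)\le x_t.\tag{7}$$

Write the mean of $x_0,\dots,x_{T-1}$ as $(2b-2)hy$. Iterate (6). Both $x_t$ and its weight $r^{T-1-t}$ are nondecreasing in $t$, so Chebyshev's sum inequality gives
$$a_T-h\le u_T-h\le h\,(1+r)S\,(1-y).\tag{8}$$
By (7) and the monotonicity of $x_t$, we have $m_t\le2hyt$ for $t\le T$. Iterating (5) and using (2), we get
$$a_T-h\le h\big(rS+y(T-rS)\big).\tag{9}$$
The bound (8) decreases in $y$, and the bound (9) increases in $y$. At $y=S/(S+T)$ both equal $(\rho-1)h$. Hence $a_T\le\rho h$.

In a monotone configuration, every happy vertex has at least $b-1$ happy proper neighbors. Then $x_0\ge(b-1)h$, so $y\ge1/2$. The second claim follows from (8) and $S\le b/2$. ∎

For $k=2$ we have $\rho=d/b$, and Proposition 3 becomes the global support inequality of [4].

## 3. Approving configurations with small support

A *block* is a configuration on a graph with all loops whose degrees are at most $d$. We define $\Phi$ on a block with the same threshold $b$. The block is *won* if $H_T$ is its whole vertex set.

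Let $X$ and $Y$ be disjoint sets with $|X|\ge c$. To *$c$-attach $Y$ to $X$* means to join each vertex of $Y$, in turn, to the next $c$ vertices of $X$ in a fixed cyclic order. Each vertex of $X$ then receives $c|Y|/|X|$ edges, rounded up or down.

The next lemma is a variant of a known embedding result [1].

**Lemma 4.** *A graph with all loops, degrees at most $d$ and order at most $n-d$ is a subgraph of a graph in $\mathcal G_{n|d}$.*

*Proof.* Add edges for as long as the degrees can be kept at most $d$. The vertices of degree less than $d$ now form a clique, so there are at most $d-1$ of them. Add a set $W$ of new vertices with loops to bring the order to $n$; then $|W|\ge d$. Taking the deficient old vertices in turn, join each to as many vertices of $W$ as it needs, going around $W$ cyclically.

The remaining deficiencies, all on $W$, lie between $0$ and $|W|-1$ and differ by at most one. Their sum $2\ell$ is even, because $d-1$ is even. Among the simple graphs on $W$ with $\ell$ edges, take one minimizing the sum of squared degrees. Its degrees differ by at most one, since otherwise an edge could be moved from a vertex of largest degree to one of smallest degree. After relabeling, this graph supplies the missing edges. ∎

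Adding edges and sad (that is, non-happy) vertices can only enlarge the sets $H_t$. So **a won block of order between $q$ and $n-d$ yields a $k$-approving configuration with the same happy vertices.**

A block is *layered* if it is partitioned into $L_0=H_0,L_1,\dots,L_T$ so that each vertex of $L_0$ has at least $b$ neighbors in $L_0$, and each other vertex has at least $b$ neighbors in earlier layers. Such a block is monotone and won, since $H_t\supseteq L_0\cup\dots\cup L_t$. If $|L_0|\le q$ and the order is at least $q$, we can delete vertices from the last layers until exactly $q$ remain. When $d<q$ we have $q\le n-d$, so the block yields a monotone $k$-approving configuration with $h=|L_0|$.

### 3.1 High-degree configurations

We first look for degrees at which the bound $h\ge b$ is attained.

**Proposition 5.** *If $d\ge q$ and $(n,d)\notin\{(5,3),(9,5)\}$, then $h_k(n,d)=b$.*

*Proof.* The case $d=q$ follows from (F1), and the case $d=n$ is trivial. Otherwise $b\le q-1$, and $n-d$ is even and at most $q-2$. Take simple $(n-d)$-regular graphs on disjoint sets $Y$ and $Y'$ of sizes $q$ and $q-1$. The complement of their union, with all loops, is $d$-regular and contains all edges between $Y$ and $Y'$.

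If $H_t$ contains $b$ vertices of one part, then $H_{t+1}$ contains the whole other part. Place $b$ happy vertices in $Y$ if $T$ is even, and in $Y'$ if $T$ is odd. Then $H_T\supseteq Y$. ∎

With more tiers, the same support suffices at lower degrees.

**Proposition 6.** *Let $s=\lceil\sqrt b\,\rceil$. If $2ks\le b$ and $d<q\le kb-\binom k2s$, then $h_k(n,d)=b$.*

*Proof.* Take layers of sizes $|L_t|=b-ts$. Make $L_0$ a clique and join consecutive layers completely. For $1\le t<T$, also $ts$-attach $L_{t+1}$ to $L_{t-1}$, which is possible because $2ks\le b$. Each vertex outside $L_0$ now has exactly $b$ neighbors in earlier layers.

For $1\le t\le T$, a vertex of $L_{t-1}$ has $b-ts\le b-2$ neighbors in $L_t$. If $t<T$, it also has at most $\lceil ts(1-2s/b)\rceil\le ts-2$ neighbors in $L_{t+1}$. So it has at most $b-2$ neighbors in later layers, and all degrees are at most $d$. We obtain a layered block of order $kb-\binom k2s\ge q$. ∎

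### 3.2 Low-degree monotone configurations

**Proposition 7.** *If $d<q$ and $b\ge4k$, there is a monotone $k$-approving configuration with $h\le(1+5k/b)\max\{b,q/k\}$.*

*Proof.* Let $p=\max\{b,\lceil q/k\rceil\}$ and $s=\lceil4p/b\rceil\le5p/b$. Take layers of sizes $|L_t|=p+(T-t)s$. On $L_0$ place a simple circulant graph whose degree is the even one of $b-1$ and $b$. For $t<T$, $b$-attach $L_{t+1}$ to $L_t$, and add all loops.

Since $bs/2\ge2p$ and $bs/2\ge2Ts$, we have $bs\ge2|L_t|$ for all $t$. So a vertex of $L_t$ has at most $\lceil b(1-s/|L_t|)\rceil\le b-2$ neighbors in $L_{t+1}$. This gives a layered block of order at least $kp\ge q$, with
$$|L_0|\le\Big(1+\frac{5T}b\Big)\Big(1+\frac1b\Big)\max\{b,q/k\}\le\Big(1+\frac{5k}b\Big)\max\{b,q/k\}.$$
If $|L_0|\le q$, we are done. Otherwise (F2) gives a configuration with $h\le q<|L_0|$. ∎

### 3.3 Low-degree oscillating configurations

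Layered blocks make no use of the loops outside $L_0$. We can do better by recruiting a vertex with the help of one temporary supporter, whose place is then taken by the recruit's own loop. We begin with three tiers, where (1) gives
$$\rho=1+\frac{2(d-1)^2}{d(d+1)}=\frac{3d^2-3d+2}{d(d+1)}.$$

**Proposition 8.** *For $k=3$, we have $h_3(n,d)\le\max\{b,q/\rho\}+5$.*

*Proof.* If $d\ge q$, use Proposition 5; in its two exceptional cases, $n-1\le b+5$ happy vertices suffice. If $d<q\le d+6$, then (F2) gives $h\le b+4$. So let $q\ge d+7$.

Put $c=d/(d-1)$, so that $c\rho=c+1+r<3$. Let $p$ be the least even integer with $p\ge\max\{b,q/(c\rho)\}$. Take disjoint sets with
$$|A|=|L|=p,\qquad|B|=\lceil p/(d-1)\rceil,\qquad|L'|=\lfloor rp\rfloor.$$
Place a simple $(b-1)$-regular graph on $A$. Then $(b-1)$-attach $L$ to $A$, $1$-attach $L$ to $B$, $b$-attach $L'$ to $L$, and add all loops. All degrees are at most $d$.

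Every vertex of $B$ has at least $b$ neighbors in $L$. This is clear if $|B|=1$. If $|B|\ge2$, it holds because $p$ is even, so that $p\ge(|B|-1)(2b-2)+2\ge b|B|$.

Let $H_0=A\cup B$. Then $H_1\supseteq A\cup L$. Every vertex has at least $b$ neighbors in $A\cup L$; for a vertex of $L$, these are itself and its $b-1$ neighbors in $A$. So the block is won. As $cb\le b+1$ and $2c\le3$,
$$h<cp+1<\max\{b,q/\rho\}+5 .$$

The order of the block differs from $c\rho p$ by less than 1, so it is at least $q$. If $p\ge b+2$, then $p-2<q/(c\rho)$, and the order is at most $q+6\le n-d$. If $p\le b+1$, then $|B|=1$ and $|A\cup B\cup L|\le d+4<q$. In this case we delete vertices of $L'$ until the order is $q$. In both cases Lemma 4 applies. ∎

For general $k$, we partition the vertices into classes $C_{i,j}$, where $0\le i<j\le k$ and $j-i$ is odd. Classes may be empty. *Row $i$* is the union of the classes with first index $i$, and *column $j$* is the union of those with second index $j$. A vertex of $C_{i,j}$ is meant to support the proposal at times $i,i+2,i+4,\dots$, and at all times from $j$ on.

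**Lemma 9.** *Suppose that $H_0$ is row 0 of a block, and that:*

* *(a) each vertex of row $i\ge1$ has at least $b$ neighbors in row $i-1$;*
* *(b) each vertex of row 0 has at least $b$ neighbors in the union of row 1 and column 1;*
* *(c) each vertex of $C_{i,j}$ with $j<k$ has at least $b-1$ proper neighbors in the union of $C_{i,j}$ and column $j-1$.*

*Then the block is won.*

*Proof.* Let $Z_t$ be the union of all rows and columns whose index is at most $t$ and has the parity of $t$. We show that $Z_t\subseteq H_t$ for $t\le T$. Column 0 is empty, so $Z_0=H_0$.

Let $1\le t\le T$ and assume $Z_{t-1}\subseteq H_{t-1}$. The rows forming $Z_t$ lie in $H_t$ by (a) and (b). If column $j$ is one of those forming $Z_t$, then $j<k$. Moreover, $Z_{t-1}$ contains column $j-1$ and every class $C_{i,j}$, the latter as part of row $i$. By (c) and the loops, column $j$ lies in $H_t$.

Finally, one of the two indices of any class has the parity of $T$, and that index is at most $T$. So $Z_T$ is the whole vertex set. ∎

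**Proposition 10.** *There are $d$-regular won blocks in which the ratio of the order to the number of happy vertices equals, respectively,*
$$\rho_A=1+(1+r)S\,\frac{b+T-2}{2b+T-3}\qquad\text{and}\qquad\rho_B=1+\frac{b-1}k\,(T-rS).$$

*Proof.* Let $w=2(b-1)b^T$ and $w_i=wr^{i-1}$ for $1\le i\le T$. The *type* of a vertex of $C_{i,j}$ lists its numbers of half-edges directed to
$$C_{i-1,j-1},\quad C_{i-1,j+1},\quad C_{i+1,j-1},\quad C_{i+1,j+1},\quad C_{i,j},$$
in this order. The table defines two variants, A and B, which differ only in the classes $C_{i,i+1}$.

| Variant | Class | Number of vertices | Type |
|---|---|---|---|
| both | $i=0,\ 3\le j<k$ | $w/(b-1)$ | $(0,0,b-1,b-1,0)$ |
| both | $i=0,\ j=k$ | $w/(2b-2)$ | $(0,0,2b-2,0,0)$ |
| both | $i\ge1,\ i+3\le j<k$ | $w_i/b$ | $(b-1,1,0,b-2,0)$ |
| | | $w_i/b$ | $(1,b-1,b-2,0,0)$ |
| both | $i\ge1,\ i+3\le j=k$ | $w_i/b$ | $(b,0,b-2,0,0)$ |
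| A | $C_{0,1}$ | $w$ | $(0,0,0,b-1,b-1)$ |
| A | $C_{i,i+1},\ 1\le i<T$ | $w_i$ | $(b-1,1,0,b-2,0)$ |
| | | $(i-1)w_i/b$ | $(b,0,0,b-2,0)$ |
| A | $C_{T,k}$ | $(b+T-2)w_T/b$ | $(b,0,0,0,b-2)$ |
| B | $C_{0,1}$ | $w/(b-1)$ | $(0,0,0,b-1,b-1)$ |
| B | $C_{i,i+1},\ 1\le i<T$ | $w_i/b$ | $(b-1,1,0,b-2,0)$ |
| | | $w_i/b$ | $(1,b-1,0,0,b-2)$ |
| B | $C_{T,k}$ | $w_T/b$ | $(b,0,0,0,b-2)$ |

All the numbers are integers. Every type sums to $2b-2$ and meets the conditions of Lemma 9.

Call a class of row $i-1$ and a class of row $i$ *linked* if their columns are consecutive. There are $k-i$ such pairs. Using $(b-2)w_{i-1}/b=w_i$ for $i\ge2$, we read from the table that each class of a linked pair directs exactly $w_i$ half-edges to the other. The only exception is the pair $C_{i-1,i},\,C_{i,i+1}$ in variant A, where both numbers are $(b+i-2)w_i$. So the half-edges between distinct classes can be matched.

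Take two copies of the result, and join each half-edge directed to its own class with its twin in the other copy. This gives a loopless multigraph with edge multiplicities less than $d$. Replace each vertex $v$ by vertices $(v,z)$, $z\in\mathbb Z_d$. Replace each bundle of $\ell$ parallel edges $uv$ by the edges joining $(u,z)$ to $(v,z+s)$ for all $z$ and $0\le s<\ell$. Finally, add all loops. The graph is now $d$-regular without multiple edges, and the types and proportions are unchanged. By Lemma 9, the block is won.

It remains to count the vertices in the table. Each vertex of row $i\ge1$ has exactly $b$ edges to row $i-1$. So row $i$ has $(b+T-2)w_i/b$ vertices in variant A and $(k-i)w_i/b$ vertices in variant B. Row 0 has $(T-1)w/(2b-2)$ vertices outside $C_{0,1}$. In total, it has $(2b+T-3)w/(2b-2)$ vertices in variant A and $kw/(2b-2)$ in variant B. Summing over the rows, and using (2) for variant B, gives $\rho_A$ and $\rho_B$. ∎

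### 3.4 The main theorems

We now combine the support inequalities with the constructions.

**Theorem 11.** *Let $n=2q-1$ and $d=2b-1$ with $3\le d\le n$, and let $k\ge2$.*

1. *With $\mu=\max\{b,\,q/k,\,q/b\}$, we have $\mu\le h_k(n,d)\le14\mu$.*
2. *If $b\ge4k$, then*
$$\max\{b,q/k\}\le h_k(n,d)\le\Big(1+\frac{5k}b\Big)\max\{b,q/k\}.$$
3. *Fix $k$ and $\varepsilon>0$, and let $n$ be sufficiently large. Then $h_k(n,d)=b$ if $d\ge(1/k+\varepsilon)n$, and $h_k(n,d)>b$ if $d\le(1/k-\varepsilon)n$.*
4. *For three tiers,*
$$0\le h_3(n,d)-\max\Big\{b,\ \frac{q\,d\,(d+1)}{3d^2-3d+2}\Big\}\le5 .$$

*Proof.* The lower bounds follow from (3) and Proposition 3. The upper bound in part 2 follows from Propositions 5 and 7, that in part 3 from Propositions 5 and 6, and that in part 4 from Proposition 8.

Consider the upper bound in part 1. If $d\ge q$, then $h_k(n,d)\le n<4b$. If $d<q$ and $b<8$, then (F2) gives $h_k(n,d)\le q\le7\mu$. Otherwise apply Proposition 7 with $k'=\min\{k,\lfloor b/4\rfloor\}$ tiers. The resulting configuration is monotone, hence $k$-approving. Since $\lfloor b/4\rfloor\ge b/6$, it has at most $\frac94\max\{b,q/k,6q/b\}\le14\mu$ happy vertices. ∎

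**Theorem 12.** *For odd $d\ge3$ and $k\ge2$, the limit $\alpha_k(d)=\lim h_k(n,d)/n$ over odd $n\to\infty$ exists, and*
$$\frac1{2\rho}\le\alpha_k(d)\le\frac1{2\max\{\rho_A,\rho_B\}}\le\frac98\cdot\frac1{2\rho}.\tag{10}$$
*The lower bound is attained if $k\le3$ or $d=3$. In particular,*
$$\alpha_3(d)=\frac{d(d+1)}{2(3d^2-3d+2)},\qquad\alpha_k(3)=\frac k{4k-2}.$$
*Moreover,*
$$\alpha_k(d)=\frac1{2k}\Big(1+\frac{k-1}{d+1}\Big)+O_k(d^{-2})\qquad(k\text{ fixed},\ d\to\infty),$$
$$\alpha_k(d)=\frac1{d+1}\Big(1+\frac{d-1}{4k}\Big)+O_d(k^{-2})\qquad(d\text{ fixed},\ k\to\infty).$$

*Proof.* Fix an odd $n_0\ge d$. Take $\lfloor(n-d)/n_0\rfloor$ disjoint copies of an optimal configuration of order $n_0$. Between $d$ and $d+n_0$ vertices remain; place a $d$-regular circulant graph with loops on them and make them all happy. The result is $k$-approving. Hence $\limsup h_k(n,d)/n\le h_k(n_0,d)/n_0$ for every $n_0$, and the limit exists.

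The first inequality in (10) follows from Proposition 3. For the second, take $\lceil q/g\rceil$ disjoint copies of a block from Proposition 10, where $g$ is its order. For large $n$, their total order lies between $q$ and $n-d$, so Lemma 4 applies.

For the third inequality, put $z=(b-1)/(b+T-2)$. Then
$$\rho-1=\frac{(1+r)S}{1+S/T},\qquad\rho_A-1=\frac{(1+r)S}{1+z}.\tag{11}$$
We have $r^T\le(b-2)/(b-2+2T)$, trivially for $b=2$ and by Bernoulli's inequality for $b>2$. Hence
$$\frac ST=\frac{b(1-r^T)}{2T}\ge\frac b{b+2T-2}\ge\frac{b-1}{b+2T-3}=\frac z{2-z}.$$
It follows that
$$\frac{\rho-1}{\rho_A-1}\le\frac{(1+z)(2-z)}2\le\frac98,$$
and so $\rho\le\frac98\rho_A$. If $T\le2$ or $b=2$, then $S/T=z$, and (11) gives $\rho_A=\rho$.

For fixed $k$, both $S/T$ and $z$ equal $1-(T-1)/b+O_k(b^{-2})$. By (11), both $\rho$ and $\rho_A$ equal $k\big(1-\frac{k-1}{2b}\big)+O_k(b^{-2})$. For fixed $d$, we have $S=\frac b2(1-r^T)$, so both $\rho$ and $\rho_B$ equal $b\big(1-\frac{b-1}{2k}\big)+O_d(k^{-2})$. The two expansions now follow from (10). ∎

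## 4. Approval with the lowest support

Minimizing over the degree gives the multi-tier form of the curse of one-quarter.

**Corollary 13.** *For odd $n\ge8k^2$,*
$$\frac{n+1}{2k}<\min_dh_k(n,d)\le\frac{n+1}{2k}+5k+1 .$$
*If the number of tiers can also be chosen, then $\min_{k,d}h_k(n,d)=\Theta(\sqrt n)$.*

*Proof.* For the first claim, use (3) and part 2 of Theorem 11 with $b=\lceil q/k\rceil$. For the second, use part 1: we always have $\mu\ge\sqrt q$, and $\mu=\lceil\sqrt q\,\rceil$ when $b=k=\lceil\sqrt q\,\rceil$. ∎

For two tiers and low degree, the monotone configurations (F2) are optimal. With more tiers this fails.

**Corollary 14.** *Fix odd $d\ge3$ and $k\ge3$. For all large odd $n$, every $k$-approving configuration with $h_k(n,d)$ happy vertices has a happy vertex outside $H_1$.*

*Proof.* For $T\ge2$ we have $z<1$ in (11), so $\rho_A>1+(1+r)S/2$. Compare (10) with the monotone bound of Proposition 3. ∎

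When $k$ is much larger than $d$ and $d$ is large, oscillation saves almost half of the support. The limiting share is then close to $1/(d+1)$, while monotone configurations need a share of at least $2/(d+3)$.

## 5. Alternative formulation: dynamic monopolies

A set $H_0$ with $H_T=V$ is a *dynamic monopoly*, or *dynamo*, that finishes within $T$ rounds [11]. Its *density* is $h/|V|$. Majority on a $d$-regular graph with all loops is the same as majority on a simple $(d-1)$-regular graph in which a tied vertex keeps its position. In this section the order of the graph is arbitrary.

**Corollary 15.** *Let $d=2b-1\ge3$ and $T\ge1$.*

1. *Over $d$-regular graphs with all loops, the infimum of the densities of dynamos finishing within $T$ rounds lies between $1/\rho$ and $1/\max\{\rho_A,\rho_B\}$. Without a time limit, the infimum is $2/(d+1)$. Every monotone dynamo has density at least $4/(d+3)$.*
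2. *Over simple $d$-regular graphs, the least density of a dynamo finishing within $T$ rounds is exactly*
$$\frac2{d+1}\left(1-\Big(\frac{d-1}{d+1}\Big)^{T+1}\right)^{-1}.$$

*Proof.* Part 1 follows from Propositions 2, 3 and 10, since $\rho_B\to b$ as $T\to\infty$.

The lower bound in part 2 is Proposition 2. To attain it, take layers of sizes $|L_t|=2b^{T+1}(1-1/b)^t$ and $b$-attach each layer to the previous one. Place a simple $b$-regular graph on $L_0$ and a simple $(b-1)$-regular graph on $L_T$. The resulting graph is simple and $d$-regular, and $H_0=L_0$ gives $H_t\supseteq L_0\cup\dots\cup L_t$. ∎

## 6. Discussion

### 6.1 Related work

**Two tiers and disjoint hierarchies.** The closest work is [4], which solves Problem 1 for $k=2$. As explained there, its global support inequality also follows from results on signed subdomination [8]. Multi-tier systems of disjoint bodies are studied in [3, 10]. We know of no earlier treatment of Problem 1 for $k\ge3$.

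**Majority dynamics.** The number of edges between two consecutive states is the classical tool for proving that symmetric threshold dynamics have period at most two [7, 12]. Here it is used to bound growth. Berger [2] constructed dynamos of constant size in irregular graphs, in which vertices first blink and are conquered later. Section 3.3 uses the same mechanism under a degree constraint and a deadline. For $d=3$ it reduces to an alternating pattern on a cycle, as in [14]. Intersections of consecutive states, like our sets $M_t$, were used in [2, 13] for supermajority rules.

**Monotone and irreversible processes.** Trade-offs between size and time for monotone dynamos in particular topologies were studied in [6]. The edge count behind (6) is standard for irreversible processes, and it gives the known lower bound $2/(d+1)$ on the density of a dynamo; see, e.g., [5]. It also gives linear growth, through (8) with $y=0$, but for large $d$ it yields only the share $1/(4k-2)$ in place of the sharp $1/(2k)$. Corollary 15 shows that, given enough time, reversible majority comes arbitrarily close to the irreversible bound.

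**Random regular graphs.** Jankola et al. [9] use the cavity method to estimate the least initial support that produces consensus within a given number of rounds on a random regular graph. Corollary 15 addresses the extremal counterpart of their question.

### 6.2 Technical summary

Up to a constant factor, the least winning support is the largest of three quantities. The first, $(d+1)/2$, is needed to win a single neighborhood. The second, $(n+1)/(2k)$, arises because a coalition of size $h$ has at most $(t+1)h$ proponents after $t$ local votes. The third, $(n+1)/(d+1)$, arises because every new recruit reduces the supply of edges available for further recruiting. Monotone configurations are asymptotically optimal for low degrees with $k=o(d)$. For fixed $d$, fixed $k\ge3$ and large $n$, optimal configurations are not monotone.

### 6.3 Concluding remarks

The bound $1/(2k)$ depends on using the same network at every tier. On the vertex set $\{1,\dots,d\}^k$, let tier $t<k$ use the $d$-regular graph whose cliques are the lines in direction $t$. This reproduces the disjoint hierarchy, in which $b^k$ of the $d^k$ voters can win.

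Regularity matters less. Let $\operatorname{vol}(X)$ be the sum of the degrees in $X$. In the proof of Proposition 2, replace $b|X|$ by $\operatorname{vol}(X)/2$ and $d|X|$ by $\operatorname{vol}(X)$. This shows that $\operatorname{vol}(H_t)\le(t+1)\operatorname{vol}(H_0)$ under strict neighborhood majority on every undirected graph.

We have not determined $\alpha_k(d)$ exactly when $k\ge4$ and $d\ge5$, and we do not claim that either bound in (10) is attained there. The leading constant in the $\Theta(\sqrt n)$ estimate of Corollary 13 also remains open.

## References

[1] J. Akiyama, H. Era, F. Harary, Regular graphs containing a given graph, Elemente der Mathematik 38 (1983) 15–17.

[2] E. Berger, Dynamic monopolies of constant size, J. Combinatorial Theory, Series B 83 (2001) 191–200.

[3] L. Böttcher, G. Kernell, Examining the limits of the Condorcet jury theorem: Tradeoffs in hierarchical information aggregation systems, Collective Intelligence 1 (2) (2022).

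[4] P. Chebotarev, D. Peleg, The power of small coalitions under two-tier majority on regular graphs, arXiv:2210.03410.

[5] P. A. Dreyer, F. S. Roberts, Irreversible $k$-threshold processes: Graph-theoretical threshold models of the spread of disease and of opinion, Discrete Applied Mathematics 157 (2009) 1615–1627.

[6] P. Flocchini, R. Královič, P. Ružička, A. Roncato, N. Santoro, On time versus size for monotone dynamic monopolies in regular topologies, J. Discrete Algorithms 1 (2003) 129–150.

[7] E. Goles, J. Olivos, Periodic behaviour of generalized threshold functions, Discrete Mathematics 30 (1980) 187–189.

[8] J. H. Hattingh, E. Ungerer, M. A. Henning, Partial signed domination in graphs, Ars Combinatoria 48 (1998) 33–42.

[9] M. Jankola, F. Behrens, C. Koller, L. Zdeborová, Minority takeover in majority dynamics: Searching for rare initializations via the history passing algorithm, arXiv:2512.16021.

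[10] G. Kalai, Noise sensitivity and chaos in social choice theory, in: Fete of Combinatorics and Computer Science, Springer, 2010, pp. 173–212.

[11] D. Peleg, Size bounds for dynamic monopolies, Discrete Applied Mathematics 86 (1998) 263–273.

[12] S. Poljak, M. Sůra, On periodical behaviour in societies with symmetric influences, Combinatorica 3 (1983) 119–121.

[13] A. N. Zehmakan, Tight bounds on the minimum size of a dynamic monopoly, arXiv:1901.05917.

[14] A. N. Zehmakan, Random majority opinion diffusion: Stabilization time, absorbing states, and influential nodes, arXiv:2302.06760.
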